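# Smooth Quasiconvex Losses Can Be Learned at the Convex Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An average of quasiconvex losses can have exponentially many local minima. For this reason, Hazan, Levy and Shalev-Shwartz (2015) suggested that stochastic optimization may be hard when only the individual losses are quasiconvex. We determine how hard it is for smooth losses. For $G$-Lipschitz, $\rho$-weakly convex, quasiconvex losses on a domain of diameter $D$, we give an online learner with regret $\widetilde O(GD\sqrt{\kappa T})$, where $\kappa=1+\rho D/G$. The bound is dimension-free and compares to the global minimizer, although uniform convergence fails for this class. A lower bound for smooth i.i.d. losses matches it up to logarithms, including the factor $\sqrt\kappa$. Both bounds extend to losses whose sublevel sets are covered by few convex pieces. Computation behaves differently: for $\kappa\ge2$, the dimension-free gradient complexity of reaching a small error $\varepsilon$ is $\exp(\widetilde\Theta(\kappa GD/\varepsilon))$.

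## 1 Introduction

This paper concerns the problem

$$\min_{x\in X}\;F(x):=\mathbb E_\zeta[f_\zeta(x)],\tag{1}$$

where $X\subset\mathbb R^d$ is compact and convex and each $f_\zeta$ is *quasiconvex*, meaning that its sublevel sets are convex. We also study the online version. In round $t$ the learner picks a distribution $p_t$ on $X$, plays a draw from it, and then observes the function $f_t$. Its regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E_{x\sim p_t}f_t(x)-\min_{u\in X}\sum_{t=1}^Tf_t(u).$$

Two standard families of Lipschitz losses admit dimension-free guarantees. For convex losses, gradient descent has regret $O(\sqrt T)$ (Zinkevich, 2003). For functions of one linear form, contraction inequalities give the same rate up to logarithms (Rakhlin et al., 2015). Neither argument covers smooth quasiconvex losses. Their sums can have exponentially many local minima (Auer et al., 1995), and uniform convergence needs $\Omega(d)$ samples already for smooth convex losses (Feldman, 2016).

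Hazan et al. (2015) analyzed (1) assuming that *minibatch averages* are locally quasiconvex. They remarked that the general case, with an assumption on the individual losses only, may be hard. To our knowledge, the best available bound for that case is the $\widetilde O(\sqrt{dT})$ regret that holds for all Lipschitz losses. We remove the dimension from this bound (Table 1). Appendix A discusses further related work.

**Table 1.** Regret on a Euclidean ball with $G=D=1$. Our lower bounds hold in the range given in Theorem 3.3.

| Losses | Dimension-free? | Regret |
|---|---|---|
| Convex (Zinkevich, 2003) | ✓ | $O(\sqrt T)$ |
| Functions of one linear form (Rakhlin et al., 2015) | ✓ | $\widetilde O(\sqrt T)$ |
| Arbitrary Lipschitz (Krichene et al., 2015) | ✗ | $\widetilde O(\sqrt{dT})$ |
| **Weakly convex and quasiconvex** (§3) | ✓ | $\widetilde\Theta(\sqrt{\kappa T})$ |
| **Weakly convex, level rank $r$** (§3) | ✓ | $\widetilde\Theta(\sqrt{\kappa rT})$ |

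**Assumptions.** Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The set $X$ has diameter at most $D$ and carries a continuous, $1$-strongly convex function $\omega:X\to[0,D^2/2]$. In the Euclidean case, $\omega(x)=\frac12\|x-x_0\|^2$ works for any $x_0\in X$.

Every loss $f$ is $G$-Lipschitz on $X$ and *$\rho$-weakly convex*: each $x\in X$ has a vector $g$ with $\|g\|_*\le G$ and

$$f(y)\ge f(x)+\langle g,y-x\rangle-\tfrac\rho2\|y-x\|^2\qquad\text{for all }y\in X.\tag{2}$$

This holds if $f$ is $\rho$-smooth with gradients bounded by $G$. We write $\kappa=1+\rho D/G$. In stochastic statements, all selections are assumed measurable.

### 1.1 Main Contributions

**The convex rate without convexity.** We prove regret $O(GD\sqrt{\kappa T}\log^{3/2}T)$ for weakly convex quasiconvex losses (Theorem 3.2). Hence $\widetilde O(\kappa G^2D^2/\varepsilon^2)$ samples suffice to solve (1) globally. The method guesses the comparator's loss on a few rounds and uses the guesses in a Polyak-type correction to the gradient.

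**A parameter that replaces the dimension.** The proof uses quasiconvexity only to cover sublevel sets by convex pieces. The *level rank* $r$ measures how many pieces are needed. It is $1$ for quasiconvex losses and at most $d$ for all losses. The general regret bound is $\widetilde O(GD\sqrt{\kappa rT})$.

**A matching lower bound.** The joint dependence on $\kappa$, $r$ and $T$ is optimal up to logarithms, even for smooth i.i.d. losses (Theorem 3.3).

**Gradient complexity.** Suppose that gradients vanish only at minimizers. Then $\exp(\widetilde O(\kappa GD/\varepsilon))$ first-order queries solve (1) in any dimension, and for $\kappa\ge2$ the exponent is tight up to a logarithm (Theorem 4.1).

## 2 Polyak Corrections for Quasiconvex Losses

Throughout this section we rescale so that $G=D=1$. Then $\kappa=1+\rho$, and any two values of a loss on $X$ differ by at most $1$.

### 2.1 Background: From Polyak Steps to Level Covers

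For convex $f$, the Polyak step projects $x$ onto a halfspace containing the sublevel set $\{f\le f(u)\}$ of a comparator $u$ (Polyak, 1969). Its stochastic versions assume an oracle for the comparator's loss on each sample (Garrigos et al., 2023; Gower et al., 2025; Oikonomou et al., 2025). We need only one property of this oracle: a short message identifies a convex set that contains $u$ and has no point much worse than $u$.

**Definition 2.1.** A *$\tau$-level cover* of $f$ is a list of nonempty closed convex sets $C_1,\dots,C_N\subseteq X$ such that every $u\in X$ lies in some $C_i$ on which $f\le f(u)+\tau$. The loss has *level rank at most $r$* if, for every $\tau\in(0,GD]$, it has such a cover with $N\le(5GD/\tau)^r$.

**Lemma 2.2.**

1. A quasiconvex loss has level rank at most $1$.
2. Let $h_1,\dots,h_r$ be $G$-Lipschitz and quasiconvex. If $\Psi$ is coordinatewise nondecreasing and $1$-Lipschitz in $\ell_\infty$, then $\Psi(h_1,\dots,h_r)$ has level rank at most $r$.
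3. A $G$-Lipschitz function on $\mathbb R^d$ that depends on $r$ linear forms has level rank at most $r$. In particular, every loss has level rank at most $d$.

### 2.2 The Oracle Correction

Fix $x\in X$, a vector $g$ as in (2), and a nonempty closed convex set $C\subseteq X$. Let

$$y\in\operatorname*{argmin}_{y'\in C}\Big\{\langle g,x-y'\rangle+\tfrac\kappa2\|x-y'\|^2\Big\}.$$

The optimality condition provides a subgradient $w$ of $\frac\kappa2\|\cdot\|^2$ at $x-y$ such that $\langle g+w,y-u\rangle\ge0$ for all $u\in C$. Every such subgradient satisfies $\langle w,x-y\rangle=\kappa\|x-y\|^2$ and $\|w\|_*=\kappa\|x-y\|$. We call $w$ the *correction* for $C$. In the Euclidean case,

$$\boxed{\,y=\Pi_C(x+g/\kappa),\qquad w=\kappa(x-y).\,}$$

For an affine loss on $\mathbb R^d$ with $f(x)\ge f(u)$ and $C=\{f\le f(u)\}$, the point $y$ is the classical Polyak iterate.

Define $\psi(s)=s+s^2/2$. On $[-1,1]$ this function is nondecreasing and $2$-Lipschitz.

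**Lemma 2.3.** If $u\in C$ and $f(y)\le f(u)+\tau$, then

$$\psi\big(f(x)-f(u)\big)\le\langle g+w,x-u\rangle-\frac{\|w\|_*^2}{2\kappa}+2\tau.\tag{3}$$

*Proof.* By (2) and $|f(x)-f(y)|\le\|x-y\|$,

$$\psi\big(f(x)-f(y)\big)\le\langle g,x-y\rangle+\tfrac\kappa2\|x-y\|^2=\langle g+w,x-y\rangle-\frac{\|w\|_*^2}{2\kappa}.$$

Optimality gives $\langle g+w,x-y\rangle\le\langle g+w,x-u\rangle$. Finally, $f(x)-f(u)\le f(x)-f(y)+\tau$, so $\psi(f(x)-f(u))\le\psi(f(x)-f(y))+2\tau$. ∎

Both quadratic terms in (3) will be used. The negative term pays for the variance of applying $w$ only on a random subset of rounds, while $g$ needs no oracle and is applied on every round. The square inside $\psi$ controls how far the losses of the iterates stray from those of $u$.

### 2.3 Removing the Oracle

Set $\tau=1/\sqrt T$. A *correction rule of size $N$* assigns to each loss $f$ and point $x$ a vector $g$ as in (2) and vectors $w^1,\dots,w^N$, such that for every $u\in X$ some $w^i$ satisfies (3). By Lemma 2.3, losses of level rank at most $r$ have a rule of size $N=\lfloor(5\sqrt T)^r\rfloor$. Shorter lists are padded by repetition.

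Fix a budget $0<k\le T$, and let $q=k/T$ and $\eta=q/(2\kappa)$. An *expert* $e$ with budget $k$ is a code $(a_1,\dots,a_T)\in\{0,\dots,N\}^T$. It recommends the points

$$x_t^e=\operatorname*{argmin}_{x\in X}\Big\{\eta\sum_{s<t}\langle\hat g_s,x\rangle+\omega(x)\Big\},\qquad \hat g_t=\begin{cases}g_t,&a_t=0,\\ g_t+w_t^{a_t}/q,&a_t\ge1,\end{cases}\tag{4}$$

where $g_t$ and $w_t^i$ are assigned to $(f_t,x_t^e)$. Under the prior $P_k$ the symbols are independent, with $a_t=0$ having probability $1-q$ and each other value having probability $q/N$.

Algorithm 1 combines the budgets $2,4,\dots,2^J$ in a tree. Let $e_0$ always recommend one fixed point. A node of depth $j$ is a sequence $\nu=(e_0,\dots,e_j)$, where each $e_i$ with $i\ge1$ is either an expert with budget $2^i$ or a copy of $e_{i-1}$. Given $\theta_1,\dots,\theta_J>0$, this node evaluates a loss value $s$ by

$$\Phi_{t,\nu}(s)=s+\sum_{i=1}^j\theta_i\big(s-f_t(x_t^{e_{i-1}})\big)^2.$$

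> **Algorithm 1: Chained Polyak corrections**
>
> **Parameters:** $\ell=1+\ln N$, $\;J=\lfloor\log_2\sqrt{\kappa T/\ell}\rfloor$, $\;\theta_j=2^{j-J}/16$. If $\kappa>T$ or $J<1$, follow $e_0$ throughout.
>
> **Initialization:** each node $(e_0,\dots,e_{j-1})$ with $j\le J$ weights its children by $\frac12P_{2^j}+\frac12\delta_{e_{j-1}}$.
>
> **For** $t=1,\dots,T$:
>
> 1. At a leaf $\nu$, let $p_{t,\nu}$ be the point mass at $x_t^{e_J}$. At any other node, let it be the weighted average of the children's distributions.
> 2. Play the root's distribution and observe $f_t$.
> 3. For each node $\nu$ of depth $j-1$ and each child $\nu'$, multiply the weight of $\nu'$ by $1-\theta_jz_t(\nu')/2$, where
> $$z_t(\nu')=\mathbb E_{x\sim p_{t,\nu'}}\Phi_{t,\nu}(f_t(x))-\Phi_{t,\nu}\big(f_t(x_t^{e_{j-1}})\big).$$
> 4. Advance all experts by (4).

## 3 Regret Analysis

We first bound the loss of an expert whose code comes from the oracle. We then state the oracle-free guarantee and the lower bound. The proofs are in Appendix B.

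### 3.1 Guarantee with the Oracle

**Theorem 3.1.** Let $G=D=1$, take a correction rule of size $N$, and let $0<k\le\min\{T,\kappa\sqrt T\}$. Fix losses $f_1,\dots,f_T$ and $u\in X$. Generate a code sequentially. In round $t$, with probability $q$ independently of the past, let $a_t$ be the first index satisfying (3) for $(f_t,x_t^e,u)$. Otherwise let $a_t=0$. The law $Q$ of this code satisfies

$$\mathrm{KL}(Q\|P_k)=k\ln N,\qquad \mathbb E_{e\sim Q}\sum_{t=1}^T\psi\big(f_t(x_t^e)-f_t(u)\big)\le\frac{4\kappa T}{k}.$$

Thus about $\sqrt{\kappa T}$ oracle messages give regret $O(\sqrt{\kappa T})$. Guessing the messages by ordinary exponential weights would add $\sqrt{Tk\ln N}$, which is too large at this budget. Algorithm 1 instead measures each budget against the previous one. By the square in $\psi$, the coarser experts either already do as well as $u$, or track its losses with total squared error $O(\kappa T/k)$. This quantity then replaces $T$ under the square root.

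### 3.2 Guarantee without the Oracle

**Theorem 3.2.** For every sequence of $G$-Lipschitz, $\rho$-weakly convex losses of level rank at most $r$, Algorithm 1 satisfies

$$\mathrm{Reg}_T\le B_T:=40\,GD\,\log_2(2T)\sqrt{\kappa T\big(1+r\ln(5\sqrt T)\big)}.$$

For quasiconvex losses this holds with $r=1$. If the losses are i.i.d. and $\hat x$ is the point played in a uniformly random round, then $\mathbb EF(\hat x)-\min_XF\le B_T/T$.

The theorem makes no assumption on $F$ or on the location of the individual minimizers. It also covers non-Euclidean geometry. On the simplex with the $\ell_1$ norm, the entropy regularizer gives $D=O(\sqrt{\log d})$, as for convex losses.

### 3.3 Lower Bound

**Theorem 3.3.** There is an absolute constant $c>0$ with the following property. Let $X$ be a Euclidean ball of diameter $D$, let $\kappa\ge2$, and let $r\ge1$ be an integer. Suppose $d\ge9\kappa^2r$ and $T\ge108\kappa^3r$. For every learner that sees $T$ i.i.d. losses and outputs $\hat x\in X$, there is a distribution on $G$-Lipschitz, $\rho$-smooth losses of level rank at most $r$ such that

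$$\mathbb EF(\hat x)-\min_XF\ge c\,GD\sqrt{\kappa r/T}.$$

For $r=1$ the losses are quasiconvex. Consequently, every online learner has worst-case regret at least $c\,GD\sqrt{\kappa rT}$.

For $\kappa<2$, linear losses give the classical lower bound $\Omega(GD\sqrt T)$. So for every $\rho\ge0$, once $d$ and $T$ are large, the minimax regret for smooth quasiconvex losses is $GD\sqrt{\kappa T}$ up to a factor $O(\log^{3/2}T)$.

## 4 First-Order Variant and Applications

### 4.1 Gradient Complexity

Algorithm 1 reads whole loss functions and maintains exponentially many experts. We now count queries. An algorithm may draw samples, and each query returns the value and gradient of one sampled loss at one point of $\mathbb R^d$. Following Hazan et al. (2015), call a differentiable quasiconvex function *strictly quasiconvex* if its gradient vanishes only at global minimizers.

**Theorem 4.1.** Consider the Euclidean norm and losses that are strictly quasiconvex, $G$-Lipschitz and $\rho$-smooth on $\mathbb R^d$. Let $0<\varepsilon\le GD$ and $\Lambda=\kappa GD/\varepsilon$.

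1. A randomized algorithm finds an $\varepsilon$-optimal point of (1), with probability at least $3/4$, using $\exp(O(\Lambda\log(2\Lambda)))$ queries.
2. There is an absolute constant $c>0$ such that the following holds. If $X$ is a ball of diameter $D$, $\kappa\ge2$, $\varepsilon\le cGD/\kappa$ and $d\ge\Lambda$, then every randomized algorithm with this guarantee needs $\exp(\Omega(\Lambda))$ queries.

For smooth losses, the hardness suggested by Hazan et al. therefore appears in the number of gradient evaluations, while the number of samples stays at the convex order in $\varepsilon$.

### 4.2 Applications

**Robustified convex losses.** Let $f=\varphi\circ h$, where $h$ is convex and $G$-Lipschitz on $\mathbb R^d$, and $\varphi$ is nondecreasing, $1$-Lipschitz and $L$-smooth. Then $f$ is quasiconvex and satisfies (2) with $\rho=LG^2$. Smoothly truncating a convex loss thus preserves the dimension-free rate $\widetilde O(T^{-1/2})$.

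**Adversarially robust neurons.** Let $\sigma:\mathbb R\to[0,1]$ satisfy $0\le\sigma'\le1$ and $|\sigma''|\le1$. For a label $y\in[0,1]$ and any compact set $U$ of perturbed inputs in the Euclidean unit ball, let

$$f(x)=\max_{z\in U}\big(\sigma(\langle x,z\rangle)-y\big)^2.$$

Each term is quasiconvex, $2$-Lipschitz and $2$-weakly convex, and maxima preserve these properties. So $\widetilde O(\varepsilon^{-2})$ samples suffice to learn over the unit ball, with a proper learner. For the logistic $\sigma$ in high dimension, the general bound of Attias and Hanneke (2023) for arbitrary perturbation sets evaluates to $\widetilde O(\varepsilon^{-6})$.

**Mixtures.** Let $f=-\ln\sum_{i=1}^re^{-h_i}$, with each $h_i$ convex and $G$-Lipschitz on $\mathbb R^d$. By Lemma 2.2, $f$ has level rank at most $r$. Linearizing each $h_i$ and applying Hoeffding's lemma gives (2) with $\rho=G^2$. For bounded $GD$, the regret is $\widetilde O(\sqrt{rT})$.

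## 5 Conclusion

Weakly convex quasiconvex losses have dimension-free regret $\widetilde\Theta(GD\sqrt{\kappa T})$, although optimizing their average takes exponentially many gradient queries. Our bounds leave a gap of $\log^{3/2}T$ in the regret and one logarithm in the exponent of the query complexity. It would be useful to close these gaps and to identify subclasses where the rate is attainable in polynomial time.

# Supplementary Material

## A Related Work on Nonconvex Learning and Chaining

Normalized gradient descent minimizes a single Lipschitz quasiconvex function (Nesterov, 1984; Hazan et al., 2015). Section B.5 uses the same normalized cuts. Gao et al. (2018) obtain online guarantees under weak pseudo-convexity, in terms of the variation of the minimizers. For general nonconvex losses, global guarantees depend polynomially on the dimension (Krichene et al., 2015; Agarwal et al., 2019; Suggala and Netrapalli, 2020). Dimension-free guarantees concern stationarity (Hazan et al., 2017; Davis and Drusvyatskiy, 2019).

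Several of our tools have earlier sources. Experts that guess unavailable feedback are due to Ben-David et al. (2009). Covering by a distribution over such experts is related to the fractional covers of Alon et al. (2021). Each node of Algorithm 1 runs the Prod update of Cesa-Bianchi et al. (2007). Quadratic offsets appear in Rakhlin and Sridharan (2014), and Audibert and Bousquet (2007) combine chaining with KL divergences.

Algorithmic chaining was developed by Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017). The version closest to ours is that of Han et al. (2020), where every node has an expert that is nearly best on *every* round. Our experts satisfy only a cumulative inequality, and the penalties $\Phi_{t,\nu}$ take the place of the roundwise condition.

The random penalties on a spherical packing in our lower bound follow Feldman (2016), who built on Shalev-Shwartz et al. (2010). Those convex constructions defeat empirical risk minimization. We add losses with a concave mean to obtain a bound against all learners.

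## B Proofs of the Guarantees

### B.1 Auxiliary Lemmas

*Proof of Lemma 2.2.* For part 1, take $C_i=\{x\in X:f(x)\le\min_Xf+i\tau\}$ for $1\le i\le\lceil GD/\tau\rceil$, and assign $u$ to the first set containing it.

For part 2, take all nonempty intersections of one such set for each $h_j$. On the intersection assigned to $u$, we have $h_j\le h_j(u)+\tau$ for all $j$, and hence $f\le f(u)+\tau$.

For part 3, pass to the quotient by the common kernel of the forms. It has dimension at most $r$, and $f$ is $G$-Lipschitz in the quotient norm. The image of $X$ lies in a ball of radius $D$, which is covered by at most $(1+4GD/\tau)^r$ closed balls of radius $\tau/(2G)$. Their preimages in $X$ are closed and convex, and $f$ varies by at most $\tau$ on each. The last claim follows because a $G$-Lipschitz function on $X$ extends to one on $\mathbb R^d$. ∎

**Lemma B.1** (Follow the regularized leader; see Orabona, 2019). If $\omega:X\to[0,\frac12]$ is $1$-strongly convex, then for any vectors $\hat g_t$ and any $u\in X$, the points in (4) satisfy

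$$\sum_t\langle\hat g_t,x_t^e-u\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|\hat g_t\|_*^2.$$

**Lemma B.2** (Prod). Start with a distribution $P$ on a finite set. After round $t$, multiply the weight of $i$ by $1-\lambda z_t(i)$, where $\lambda>0$ and $\lambda|z_t(i)|\le\frac12$. Let $\mu_t$ be the normalized weights before round $t$. Then, for every distribution $Q$,

$$\sum_t\mathbb E_{\mu_t}z_t\le\mathbb E_Q\sum_t(z_t+\lambda z_t^2)+\frac{\mathrm{KL}(Q\|P)}\lambda.$$

*Proof.* Let $W$ be the final total weight. Then $\ln W=\sum_t\ln(1-\lambda\mathbb E_{\mu_t}z_t)\le-\lambda\sum_t\mathbb E_{\mu_t}z_t$. Jensen's inequality gives $\ln W\ge\mathbb E_Q\sum_t\ln(1-\lambda z_t)-\mathrm{KL}(Q\|P)$. Now use $\ln(1-s)\ge-s-s^2$ for $|s|\le\frac12$. ∎

### B.2 Proof of Theorem 3.1 (Oracle Correction)

Given the past, $Q$ puts mass $1-q$ on $0$ and mass $q$ on a single index. Its conditional divergence from the prior is $q\ln N$. The chain rule gives $\mathrm{KL}(Q\|P_k)=k\ln N$.

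Let $w_t$ be the correction the oracle would select in round $t$. The vectors $x_t^e$, $g_t$ and $w_t$ are determined by $a_1,\dots,a_{t-1}$. Conditionally on these symbols,

$$\mathbb E\hat g_t=g_t+w_t,\qquad\mathbb E\|\hat g_t\|_*^2\le2+\frac2q\|w_t\|_*^2.$$

Taking expectations in Lemma B.1 and substituting $\eta=q/(2\kappa)$ yields

$$\mathbb E\sum_t\langle g_t+w_t,x_t^e-u\rangle\le\frac\kappa q+\frac{qT}{2\kappa}+\mathbb E\sum_t\frac{\|w_t\|_*^2}{2\kappa}.$$

The last sum cancels the negative terms in (3). Therefore

$$\mathbb E\sum_t\psi\big(f_t(x_t^e)-f_t(u)\big)\le\frac{\kappa T}k+\frac k{2\kappa}+2\sqrt T\le\frac{4\kappa T}k,$$

where we used $k/\kappa\le\sqrt T\le\kappa T/k$. ∎

### B.3 Proof of Theorem 3.2 (Oracle-Free Regret)

Rescale so that $G=D=1$. If $\kappa>T$ or $J<1$, then $\mathrm{Reg}_T\le T\le2\sqrt{\kappa T\ell}$, as required. Otherwise, $2^J\le\sqrt{\kappa T}\le\min\{T,\kappa\sqrt T\}$, so Theorem 3.1 applies to every budget in the tree. Note that $\sum_j\theta_j\le\frac18$.

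**Step 1: one node.** Define

$$L(\nu)=\sum_t\mathbb E_{x\sim p_{t,\nu}}\Phi_{t,\nu}(f_t(x)).$$

At the root, this is the learner's cumulative loss. Let $\nu$ have depth $j-1$, let $\nu'$ be a child, and write $s_t=f_t(x_t^{e_{j-1}})$.

The interval $f_t(X)$ has length at most $1$, so $\Phi_{t,\nu}$ is $\frac54$-Lipschitz on it. Thus $|z_t(\nu')|\le\frac54$, and Jensen's inequality gives

$$z_t(\nu')^2\le2\,\mathbb E_{x\sim p_{t,\nu'}}(f_t(x)-s_t)^2.$$

Since $\Phi_{t,\nu'}(s)=\Phi_{t,\nu}(s)+\theta_j(s-s_t)^2$, it follows that

$$\sum_t\Big(z_t(\nu')+\frac{\theta_j}2z_t(\nu')^2\Big)\le L(\nu')-\sum_t\Phi_{t,\nu}(s_t).$$

The weighted averages of $z_t$ over the children sum to $L(\nu)-\sum_t\Phi_{t,\nu}(s_t)$. Apply Lemma B.2 with $\lambda=\theta_j/2$. For every distribution $Q_\nu$ on the children,

$$L(\nu)\le\mathbb E_{\nu'\sim Q_\nu}L(\nu')+\frac2{\theta_j}\mathrm{KL}\Big(Q_\nu\,\Big\|\,\tfrac12P_{2^j}+\tfrac12\delta_{e_{j-1}}\Big).\tag{5}$$

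**Step 2: a comparison path.** Let $u$ minimize $\sum_tf_t$, and write $\Delta_t(e)=f_t(x_t^e)-f_t(u)$. Let $Q_0=\delta_{e_0}$. For $j\ge1$, let $Q_j$ be the law in Theorem 3.1 with $k=2^j$. Set

$$U_j=\mathbb E_{Q_j}\sum_t\Delta_t,\qquad V_j=\mathbb E_{Q_j}\sum_t\Delta_t^2,\qquad A_j=\frac{4\kappa T}{2^j}.$$

Then

$$U_j+\tfrac12V_j\le A_j\qquad(0\le j\le J).\tag{6}$$

For $j\ge1$ this is Theorem 3.1. For $j=0$ it follows from $|\Delta_t|\le1$.

Let $j^*$ be the first index with $U_{j^*}\le0$, or $J$ if there is none. Draw $e_j\sim Q_j$ independently for $j\le j^*$, and set $e_j=e_{j-1}$ for $j>j^*$. In both cases, the divergence in (5) is at most $2^j\ln N+\ln2\le2^j\ell$. Applying (5) from the root to the leaves gives

$$\mathrm{Reg}_T\le U_{j^*}+\sum_{j=1}^{j^*}\theta_j\,\mathbb E\sum_t\big(\Delta_t(e_{j^*})-\Delta_t(e_{j-1})\big)^2+\sum_{j=1}^J\frac{2^{j+1}\ell}{\theta_j}.$$

The penalties with $j>j^*$ vanish because $e_{j-1}=e_J$ there.

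**Step 3: bounding the penalties.** Let $1\le j\le j^*$. Then $U_{j-1}>0$, so (6) gives $V_{j-1}\le2A_{j-1}$. It also gives $V_{j^*}\le2A_{j^*}-2U_{j^*}\le2A_{j-1}-2U_{j^*}$. The expectation in the $j$th penalty is therefore at most

$$2V_{j^*}+2V_{j-1}\le8A_{j-1}-4U_{j^*}.$$

Hence

$$\mathrm{Reg}_T\le\Big(1-4\sum_{j\le j^*}\theta_j\Big)U_{j^*}+\sum_{j=1}^J\Big(8\theta_jA_{j-1}+\frac{2^{j+1}\ell}{\theta_j}\Big).$$

The coefficient of $U_{j^*}$ lies in $[\frac12,1]$. Either $U_{j^*}\le0$, or $j^*=J$ and $U_J\le A_J$. So the first term is at most $A_J$.

Each summand equals $A_J+32\cdot2^J\ell$. By the choice of $J$, we have $A_J\le8\sqrt{\kappa T\ell}$, $\;2^J\ell\le\sqrt{\kappa T\ell}$ and $J\le\log_2T$. Thus

$$\mathrm{Reg}_T\le(8+40J)\sqrt{\kappa T\ell}\le B_T.$$

For i.i.d. losses, $p_t$ is independent of $f_t$. Comparing to a minimizer of $F$ and taking expectations proves the last claim. ∎

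### B.4 Proof of Theorem 3.3 (Lower Bound)

Rescale so that $X$ is the unit ball and $G=1$. Then $D=2$ and $\rho=(\kappa-1)/2$. Fix an integer $b\ge\max\{5,\kappa-1\}$ and let $m=b^2r$. The losses will depend only on the first $m$ coordinates, so we work in $\mathbb R^m$.

**The construction.** There is a set $V$ of at least $e^{m/8}$ unit vectors with pairwise inner products at most $\frac12$. To obtain it, select greedily from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, each selection excludes at most an $e^{-m/8}$ fraction of the cube. Define

$$K_0=\mathrm{conv}(V\cup\{0\}),\qquad K(S)=\{x:\langle v,x\rangle\le\tfrac78\text{ for all }v\in S\}\quad(S\subseteq V).$$

For a nonempty closed convex set $K$, let $W_K$ be the Moreau envelope of $\mathrm{dist}(\cdot,K)$ with parameter $1$. It is convex, $1$-Lipschitz and $1$-smooth. It equals $\frac12\mathrm{dist}(\cdot,K)^2$ wherever the distance is at most $1$. For a matrix $A\in\mathbb R^{r\times m}$ with orthonormal rows, let

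$$f_A(x)=\tfrac12\Big((Ax)_1-\sqrt{\|Ax\|^2+b^{-2}}\Big).$$

This function is $1$-Lipschitz and $(b/2)$-smooth. For $r=1$ it is a function of $Ax$ with positive derivative, so it is strictly quasiconvex.

Put $p=1/(128b)$. Given numbers $\pi_v\in[0,1]$ for $v\in V$, draw a loss as follows:

- with probability $\frac12$, take $f_A$ for a Haar-distributed $A$;
- with probability $\frac12-p$, take $W_{K_0}$;
- with probability $p$, take $W_{K(S)}$, where $S$ contains each $v$ independently with probability $\pi_v$.

Finally, multiply the loss by $\alpha=(\kappa-1)/b\le1$. The result is $1$-Lipschitz and $\rho$-smooth on the whole space. By Lemma 2.2, it has level rank at most $r$.

**Lemma B.3.** For $\|x\|\le1$, let $v(x)$ maximize $\langle v,x\rangle$ over $V$. Then, for every $v^*\in V$,

$$F(x)-F(v^*)\ge\frac{\alpha p}{128}\big(\pi_{v(x)}-\pi_{v^*}\big).$$

*Proof.* We first compute $F$. For a fixed unit vector $x'$, let $Z=b^2\|Ax'\|^2$. Then $\mathbb EZ=1$ and $\mathbb EZ^2=b^4\frac{r(r+2)}{m(m+2)}\le3$. Rotation invariance gives

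$$\mathbb Ef_A(x)=-\frac1{2b}-\Gamma(\|x\|),\qquad\Gamma(s)=\frac1{2b}\mathbb E\big[\sqrt{1+s^2Z}-1\big].$$

The function $\Gamma$ is convex and $\Gamma(0)=0$, so $\Gamma(s)\le s\Gamma(1)$ on $[0,1]$. Two applications of Cauchy–Schwarz give

$$2b\,\Gamma(1)=\mathbb E\frac Z{1+\sqrt{1+Z}}\ge\frac{(\mathbb EZ)^2}{\mathbb EZ+\sqrt{\mathbb EZ\cdot\mathbb E[Z+Z^2]}}\ge\frac13.$$

Distinct $v,v'\in V$ satisfy $\|v+v'\|\le\sqrt3<\frac74$. A point of the unit ball therefore violates at most one constraint of $K(V)$. Its projection onto that halfspace stays in the ball and, by the same inequality, violates no other constraint. Writing $\delta=\mathrm{dist}(x,K_0)$, we obtain

$$\frac{F(x)}\alpha=-\frac1{4b}-\frac{\Gamma(\|x\|)}2+\Big(\frac12-p\Big)\frac{\delta^2}2+\frac p2\sum_{v\in V}\pi_v\Big(\langle v,x\rangle-\frac78\Big)_+^2.\tag{7}$$

In particular, $F(v)-F(v^*)=\alpha p(\pi_v-\pi_{v^*})/128$ for $v\in V$. It remains to show that $F(x)\ge F(v(x))$.

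Write $y=\Pi_{K_0}(x)=\sum_v\lambda_vv$, with $\lambda_v\ge0$ and $\sum_v\lambda_v\le1$. Let $\lambda=\lambda_{v'}$ be the largest weight. The separation of $V$ gives $\|y\|^2\le(1+\lambda)/2$. Consequently,

$$\|y-v'\|\le2(1-\lambda)\le4(1-\|y\|^2)\le8(1-\|x\|+\delta),$$

and so $\|x-v'\|\le8(1-\|x\|)+9\delta$. With $M=\langle v(x),x\rangle$, this implies

$$1-M\le1-\langle v',x\rangle=\tfrac12\big(1-\|x\|^2+\|x-v'\|^2\big)\le81\big(1-\|x\|+\delta^2\big).$$

By convexity, $(M-\frac78)_+^2\ge\frac1{64}-\frac14(1-M)$. Substituting into (7),

$$\frac{F(x)-F(v(x))}\alpha\ge\frac{1-\|x\|}{12b}+\frac{\delta^2}8-\frac p8(1-M)\ge\Big(\frac1{12b}-\frac{81}{1024b}\Big)\big(1-\|x\|+\delta^2\big)\ge0.\qquad∎$$

**The testing argument.** Take $b=\lceil\kappa\rceil+3$. Then $\kappa\le b\le3\kappa$, $\;m\le d$ and $\alpha\ge\frac16$. Let $\gamma=\sqrt{b^3r/T}$, which is at most $\frac12$. Draw $v^*$ uniformly from $V$. Set $\pi_{v^*}=\frac12-\gamma$, and set $\pi_v=\frac12$ for all other $v$.

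Compare this with the law in which every $\pi_v$ equals $\frac12$. The KL divergence of one sample is at most $4p\gamma^2$, even if its type and $A$ or $S$ are revealed. The mutual information between $v^*$ and the $T$ samples is thus at most

$$4Tp\gamma^2=\frac m{32}\le\frac14\ln|V|.$$

Since $m\ge25$, we also have $\ln2\le\frac14\ln|V|$. Fano's inequality gives $\Pr(v(\hat x)\ne v^*)\ge\frac12$. By Lemma B.3, some choice of $v^*$ satisfies

$$\mathbb EF(\hat x)-\min_XF\ge\frac{\alpha p\gamma}{256}=2^{-15}\alpha\sqrt{\frac{br}T}\ge2^{-18}\sqrt{\frac{\kappa r}T}.$$

The online bound follows by applying this to the point played in a uniformly random round. ∎

### B.5 Proof of Theorem 4.1 (Gradient Complexity)

**A correction rule from gradients.** Rescale so that $G=D=1$. Let

$$k=16\kappa/\varepsilon,\qquad T=\lceil k^2\rceil,\qquad\tau=1/\sqrt T,\qquad N=\lceil4/\tau\rceil.$$

Given $f$ and $x$, put $g=\nabla f(x)$ and $z=x+g/\kappa$. For $1\le i\le N$, let $c_i=f(x)-1+i\tau/2$. To compute $w^i$, start from $C=X$ and repeat the following steps.

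1. If $C$ is empty, return $0$. Otherwise query $f$ at $y=\Pi_C(z)$.
2. If $f(y)\le c_i+\tau/2$, return $\kappa(x-y)$.
3. If $\nabla f(y)=0$, return $0$. Otherwise let $n=\nabla f(y)/\|\nabla f(y)\|$ and intersect $C$ with $\{y':\langle n,y-y'\rangle\ge\tau/2\}$.

Each new projection lies in the previous set and is at distance at least $\tau/2$ from the previous projection. So $\|y-z\|^2$ grows by at least $\tau^2/4$ per iteration. It never exceeds $4$, so the loop makes at most $16T+1$ queries.

For $u\in X$, choose $i$ with $f(u)\le c_i\le f(u)+\tau/2$. Whenever step 3 is reached, $f(y)>f(u)$, so $\nabla f(y)\ne0$. Moreover, $f(u+\tau n/2)\le c_i+\tau/2<f(y)$. Quasiconvexity then gives $\langle n,u+\tau n/2-y\rangle\le0$, so the cut keeps $u$ in $C$. The loop therefore ends in step 2, with $u\in C$ and $f(y)\le f(u)+\tau$. By Lemma 2.3, this is a correction rule of size $N$.

**Proof of part 1.** A *trial* draws a code from $P_k$, runs (4) on $T$ fresh samples, and returns a uniformly random iterate. It *succeeds* if this iterate is $\varepsilon/2$-optimal.

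Suppose first that the code is instead generated as in Theorem 3.1, with $u$ a minimizer of $F$. The iterate $x_t^e$ is still independent of $f_t$. Since $s\le\psi(s)$, the expected excess risk is at most $4\kappa/k=\varepsilon/4$. By Markov's inequality, this modified trial succeeds with probability at least $\frac12$.

The KL divergence of the modified trial from the real one is $H=k\ln N$. If $p_0$ is the real success probability, data processing gives $H\ge\frac12\ln(1/p_0)-\ln2$. Thus $p_0\ge e^{-2H}/4$.

Run $M=\lceil8e^{2H}\rceil$ independent trials. One of them succeeds with probability at least $1-e^{-2}$. Fix $x_0\in X$. By Hoeffding's inequality, $O(\varepsilon^{-2}\ln M)$ fresh samples estimate $F(x)-F(x_0)$ within $\varepsilon/4$ for all $M$ outputs, with probability at least $0.9$. The output with the smallest estimate is then $\varepsilon$-optimal with probability at least $3/4$. The total number of queries is

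$$O\big(M(NT^2+\varepsilon^{-2}\ln M)\big)=\exp\big(O(\Lambda\log(2\Lambda))\big).$$

**Proof of part 2.** Use the scaling and construction of Section B.4, with $r=1$ and

$$b=\Big\lfloor\sqrt{2^{-15}(\kappa-1)/\varepsilon}\Big\rfloor.$$

For small enough $c$, we have $b\ge\max\{5,\kappa-1\}$, and $m=b^2$ exceeds any prescribed absolute constant. Also $m=\Theta(\Lambda)$ and $m\le d$. Draw $v^*$ uniformly from $V$, and set $\pi_{v^*}=0$ and $\pi_v=1$ otherwise. Then $S=V\setminus\{v^*\}$. By Lemma B.3, any $x\in X$ with $v(x)\ne v^*$ has excess risk at least $2^{-14}(\kappa-1)/b^2\ge2\varepsilon$.

Consider a query at any $x\in\mathbb R^m$, and let $y=\Pi_{K(V)}(x)$. By the optimality conditions and Carathéodory's theorem, $x-y$ is a nonnegative combination of a set $I(x)\subseteq V$ of at most $m$ active constraints. If $v^*\notin I(x)$, then $y$ is also the projection onto $K(V\setminus\{v^*\})$. In that case $W_{K(V)}$ and $W_{K(V\setminus\{v^*\})}$ have the same value and gradient at $x$.

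Run an algorithm with at most $n_0$ queries on the reference instance $S=V$, using the same internal randomness, sample types and matrices $A$. This run is independent of $v^*$. It agrees with the true run unless $v^*\in I(x)$ for one of its queries $x$. Therefore

$$\Pr\big(v(\hat x)=v^*\big)\le\frac{n_0m+1}{|V|}.$$

Success probability $3/4$ requires $n_0\ge(\frac34e^{m/8}-1)/m=\exp(\Omega(\Lambda))$. ∎
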